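# On the linear coding capacity of sum-networks with a fixed number of sources and terminals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider directed acyclic networks of unit-capacity links in which every terminal wants the sum of the source symbols over a fixed finite field. For three sources and three terminals, Shenvi and Dey showed that the capacity is $0$, $2/3$ or at least $1$. We prove that the linear coding capacity has such a gap for every fixed number of sources and terminals, and below every rate. For each $R>0$ there is an $\epsilon>0$ such that no network has linear capacity in $(R-\epsilon,R)$. Further, the linear capacity is at least $R$ if and only if the network contains one of finitely many patterns, so for fixed $R$ this can be decided in polynomial time. No bound is placed on the block length or on the size or shape of the network. The results hold for every fixed linear demand, including multiple unicast with a fixed number of pairs. The proof is by compactness and does not give $\epsilon$ or the patterns explicitly.

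**Keywords:** Network coding, function computation, sum-networks, multiple unicast, linear coding capacity

## I. Introduction

The capacity of a multicast network is given by its min-cuts, and linear codes achieve it [1], [2]. For other demands, complete answers are known mainly when the numbers of sources and terminals are very small. Shenvi and Dey [4] settled the case of three sources whose sum is wanted by three terminals. They concluded that larger cases would need stronger tools. We ask which features of their answer persist for every fixed number of sources and terminals.

### A. Standard definitions and review of known results

A network is a directed acyclic multigraph with $l$ sources and $m$ terminals. Each link carries one symbol of a finite field $\mathbb F$ per use.

**Definition 1.** A *demand* is a matrix $M\in\mathbb F^{m\times l}$. Terminal $j$ wants $\sum_i M_{ji}x_i$, where $x_i$ is the message of source $i$. The all-ones matrix gives a *sum-network*, and the identity matrix gives a *multiple-unicast network*.

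**Definition 2.** A $(k,n)$ *linear code* has messages in $\mathbb F^k$, sends a vector of $\mathbb F^n$ on each link, and uses linear maps at all nodes. The *linear capacity* $\operatorname{cap}(\mathscr N)$ is the supremum of $k/n$ over the linear codes that meet the demand.

The following results are closest to ours.

- With at most two sources or at most two terminals, a sum-network supports rate $1$ if every source has a path to every terminal [3].
- With three sources and three terminals, failure at rate $1$ in a connected sum-network is witnessed by two links, and the capacity is $0$, $2/3$ or at least $1$ [4]. This had been conjectured in [5].
- Two unit-rate unicast sessions were characterized in [6]. Cai, Letaief, Fan and Feng [7] showed that such a network is solvable exactly when it contains one of four networks. They left open the corresponding family for three or more pairs. The number of coding links is bounded independently of the network for multicast [8] and for two unit-rate multicast sessions [9].
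- For a fixed number of unicast pairs and a fixed field, scalar linear solvability can be decided in polynomial time [10]. This does not determine the linear capacity, which involves all block lengths.
- Sum-networks in general are as hard as multiple-unicast networks [11]. Three-source sum-networks with unrestricted numbers of terminals have the capacities $j/(j+1)$ for all $j\ge2$ [12]; see [13] for other constructions. Two unicast sessions are already hard when their rates are unbounded [14].

### B. Our contribution

Fix $\mathbb F$, the demand $M$ and a rate $R>0$.

1. We prove that the linear capacities of acyclic unit-capacity networks have a gap below $R$. For $R=1$, this extends the gap between $2/3$ and $1$ in [4] to sum-networks of every fixed size, for linear codes.
2. We prove that $\operatorname{cap}(\mathscr N)\ge R$ is characterized by a finite list of patterns. This gives, for linear capacity and any fixed number of pairs, a finite family of the kind sought in [7].
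3. We deduce that $\operatorname{cap}(\mathscr N)\ge R$ can be decided in polynomial time.

The gap depends on coding. Suppose the only path of one unicast session passes through $j$ links in series, and a second session can cross that path at any one of them. The routing capacity is $j/(j+1)$, so routing has no gap below $1$ even for two sessions.

We do not treat nonlinear codes, and we do not claim that the capacity is attained. The proof does not compute the gap or the list.

Two ingredients adapt known ideas. Lemma 1 uses the trace argument for spaces of nilpotent matrices [15]. Lemma 5 adds a message to a busy path and later removes it, as in the grail network [4], [6] and in the register programs of [16].

Section II gives the definitions, Section III the results and Section IV the proofs. Section V concludes.

## II. Notations and new definitions

### A. Codes and patterns

We pass to the line graph. Each link becomes an *inner vertex*, and there is an edge from $u$ to $v$ when the symbols of $u$ are available for computing those of $v$. From now on, a *network* is any finite directed acyclic graph with $l$ sources without incoming edges and $m$ terminals without outgoing edges. Only the inner vertices have limited capacity.

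A code gives each inner vertex $v$ a dimension $d_v$ and each edge a matrix. Sources and terminals have dimension $k$. Equivalently, each edge carries any number of symbols, and $v$ computes its outgoing symbols by a linear map $X_v$ of rank at most $d_v$. We use both descriptions. The *load* of $v$ is $d_v/n$. The demand is that the *transfer matrix* from messages to outputs be $M\otimes I_k$.

The *value* of a symbol is the linear functional of the messages that it carries. Its *effect* is the change in the outputs caused by adding $1$ to it. For a set $Z$ of inner vertices, $U(Z)$ is the span of the values entering $Z$, and $V(Z)$ is the span of the effects of the symbols leaving $Z$. Both increase with $Z$. We write $V\otimes U$ for the matrices with columns in $V$ and rows in $U$.

We use the following operations.

- *Field extension.* We work over the algebraic closure of $\mathbb F$. Every code is defined over a finite extension, so it gives a code over $\mathbb F$ with the same rate and loads.
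- *Mixing.* A direct sum of copies of several codes averages their loads.
- *Trimming.* A vertex need only keep a basis of its values, so it needs dimension at most $lk$.
- *Reversal.* Reversing all edges and transposing all matrices exchanges values and effects.
- *Bypassing.* The network $\mathscr N/Z$ has the vertices outside $Z$, with an edge for each path of $\mathscr N$ whose interior lies in $Z$. This amounts to giving $Z$ unlimited capacity.

A set is *convex* if it contains every path between two of its vertices. A partition is *ordered* if all edges between its parts go forward. A *chain* is a set totally ordered by reachability. Given a partition into chains, a pair $(c,c')$ of chains is a *letter* of $Z$ if a vertex of $c\cap Z$ reaches or equals a vertex of $c'\cap Z$.

**Definition 3.** A *lane code* on a convex set $W$ consists of a list of paths in $W$, called lanes. Each lane forwards its own block of symbols, initially zero. At any vertex one may add to this block a linear function of the symbols entering $W$ there, and of earlier lanes in the list at that vertex or at an in-neighbour. An edge leaving $W$ carries a linear function of the lanes at its tail. The load of a vertex is the total dimension of its lanes divided by $n$.

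**Definition 4.** A *pattern* $H$ is a network with a positive rational capacity at each inner vertex. A network $\mathscr N$ *contains* $H$ if the inner vertices $u$ of $H$ can be mapped to paths $P_u$ of inner vertices of $\mathscr N$, and the sources and terminals to themselves, so that:

1. for each edge $uv$ of $H$, there is an edge from the last vertex of $P_u$ to the first vertex of $P_v$;
2. the capacities of the paths through any vertex add up to at most $1$.

Forwarding along the paths shows that $\operatorname{cap}(\mathscr N)\ge\operatorname{cap}(H)$.

### B. Limit networks

A *limit network* is an ultraproduct of a sequence of networks over a nonprincipal ultrafilter; see [17]. An object is *internal* if it is the ultraproduct of objects in those networks. All vertex sets, paths and codes below are internal, except the two sides of a gap. Theorems about finite networks apply to internal objects. The word "finite" keeps its ordinary meaning, and constants such as $s,\sigma,\eta$ are ordinary reals. We write $\operatorname{st}$ for the standard part.

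A dimension is *negligible* if its ratio to $n$ is infinitesimal. For subspaces, $X\lesssim Y$ means that $\dim((X+Y)/Y)$ is negligible, and $X\approx Y$ means $X\lesssim Y\lesssim X$.

A code is *valid* if $\operatorname{st}(k/n)=R$ and its transfer matrix differs from $M\otimes I_k$ by negligible rank. A uniformly infinitesimal excess load can be removed by enlarging $n$. We fix an integer $\Lambda>(l+m)R$.

A code is *simple* if it comes from a code on a finite pattern by forwarding along paths that satisfy condition 1 of Definition 4. Its load at a vertex is counted as the total capacity of the paths through that vertex.

Fix a topological order, which we call *time*. A *gap* $\tau$ divides the vertices into a nonempty initial segment with no last element, its *left side*, and the rest, its *right side*. An interval is *around* $\tau$ if it meets both sides. Such intervals are always chosen to avoid sources and terminals. The right side is *long* if every countable subset of it has a lower bound in it, and symmetrically for the left side.

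Suppose the vertices are partitioned into finitely many chains. All sufficiently small intervals around $\tau$ have the same letters. We fix one such interval $I_0$ and use only subintervals of it. By Observation 1(i) below, these letters form a transitive relation.

**Definition 5.** A *class* at $\tau$ is the union $Q$ of an equivalence class of mutually related chains. Put $Q_I=Q\cap I$. A *side entry* is an edge entering $Q_{I_0}$, and a *side exit* is an edge leaving it. The space $E(I)$ is spanned by the values on side entries with head in $I$. The space $E^*(I)$ is spanned by the effects of side exits with tail in $I$.

The sets $Q_I$ are convex and form an ordered partition of $I$. Any convex set either contains $Q_I$ or is disjoint from it, once $I$ is small enough. We say accordingly that the class is *inside* or *outside* the set.

### C. Tight networks

**Definition 6.** Suppose a limit network is partitioned into finitely many paths, again called *lanes*. A *separation* is a partition $(A,C,B)$ of the vertices with no edge from $A$ to $B$, such that each lane consists of vertices of $A$, then at most one vertex of $C$, then vertices of $B$. Any of these three portions may be empty. The network is *tight* if every vertex lies in $C$ for some separation.

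In a tight network we take the lanes as chains. A *cut* of a class $Q$ is a subset of $I_0$ with one vertex on each lane of $Q$, contained in the middle part of a separation. We write $C<C'$ if all of $C$ precedes all of $C'$ in time.

Suppose the vertices of $Q$ have equal dimension. Let $T(C,C')$ be the square matrix obtained by summing over the paths from $C$ to $C'$ with no interior vertex in either cut. Its *loss* is
$$\delta(C,C')=\operatorname{st}\big(\operatorname{corank}T(C,C')/n\big).$$

**Definition 7.** A code is *lossless* at $Q$ if $\delta(C,C')=0$ for some cuts $C<\tau<C'$.

## III. Results

Throughout, $\mathbb F$ and $M$ are fixed, and networks are acyclic with unit capacities.

**Theorem 1 [Gap and finite characterization].** For every real $R>0$ there are $\epsilon>0$ and a finite list of patterns such that the following are equivalent for every network $\mathscr N$:

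1. $\operatorname{cap}(\mathscr N)\ge R$;
2. $\operatorname{cap}(\mathscr N)>R-\epsilon$;
3. $\mathscr N$ contains a pattern in the list.

**Theorem 2 [Consequences].**

A. There is no bounded, strictly increasing infinite sequence of linear capacities.

B. For each fixed $R$, there is a polynomial-time algorithm that decides whether $\operatorname{cap}(\mathscr N)\ge R$.

The proof takes a limit of networks whose capacities approach $R$ and finds one finite pattern of capacity at least $R$ in it. It is not enough to lose a small amount of rate, so vertices with spare capacity and vertices without it are treated separately. The first two lemmas concern ordinary networks.

**Lemma 1.** Any code with loads at most $1$ can be replaced by one with the same transfer matrix and loads at most $1$, in which the vertices of load above $1/2$ are covered by at most $8lm(k/n)^2$ chains.

**Lemma 2.** For all $w,\Lambda$ and $\eta>0$ there is a number $B$ with the following property. Let a code with $(l+m)k\le\Lambda n$ have loads at most $a\le1$ on a convex set $W$ of inner vertices that is a union of $w$ chains. After taking copies, the code on $W$ can be replaced by a lane code with at most $B$ lanes and loads at most $a+\eta$. The transfer matrix and the maps outside $W$ are unchanged.

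The remaining lemmas concern limit networks.

**Lemma 3.** Let $\mathscr N$ be covered by finitely many chains and have a valid code with loads at most $1$. Then there are a set $S_1$, a number $s>0$ and finitely many systems, each of finitely many disjoint paths, such that:

- (a) some valid code has loads at most $1$, and at most $1-s$ on $S_1$;
- (b) $\mathscr N/S_1$ is tight, with the traces of the paths of any one system as lanes;
- (c) every vertex of $S_1$ is missed by some system.

**Lemma 4.** In the setting of Lemma 3, there are a finite union $S_2$ of convex sets of $\mathscr N/S_1$, a number $s>0$ and a valid code on $\mathscr N$ with the following properties. Its loads are at most $1$, and at most $1-s$ on $S_1\cup S_2$. Viewed on $\mathscr N/S_1$ with all inner dimensions equal to $n$, it is lossless at every class outside $S_2$.

**Lemma 5.** Let a tight network have a valid code that is lossless at every class. Suppose its inner dimensions are positive standard rational multiples of $n$, constant on each lane and each class. Then there is a valid code with the same dimensions that, apart from finitely many edges, only forwards symbols along the lanes.

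**Lemma 6.** If a limit network is covered by finitely many chains and has a valid code with loads at most $1$, then it has a valid simple code with loads at most $1$.

## IV. Proofs

Besides the theorems of Menger and Dilworth, flow integrality and the minimax theorem, we use three known results.

- (K1) In an acyclic graph, an integral flow of value $rD$ that uses each vertex at most $D$ times splits into $D$ systems of $r$ disjoint paths [18].
- (K2) If a minor of the transfer matrix of a weighted acyclic graph is nonzero, its inputs are joined to its outputs by disjoint paths [19].
- (K3) The empirical distribution function of $L$ independent samples is uniformly within $\eta$ of the true one, except with probability at most $2e^{-2L\eta^2}$ [20].

Lemmas 3 and 4 use the auxiliary Lemma 7, and Lemma 4 also uses Lemma 8. Lemma 6 combines Lemmas 2–5. Theorem 1 follows from Lemmas 1 and 6.

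**Proof of Lemma 1:**

Choose a code minimizing $\sum_v d_v$. Let $\mathcal A$ be a set of inner vertices none of which reaches another. Insert a map $I+Y_v$ at each $v\in\mathcal A$. The change in the transfer matrix is linear in $Y=(Y_v)$, and its kernel $\mathcal K$ has dimension at least $\sum_{\mathcal A}d_v^2-lmk^2$.

Every $Y\in\mathcal K$ is nilpotent. Otherwise some $I+tY_v$ is singular, and $d_v$ can be reduced. The second coefficient $e_2$ of the characteristic polynomial satisfies
$$e_2(Y+Y')=e_2(Y)+e_2(Y')+\operatorname{tr}Y\operatorname{tr}Y'-\operatorname{tr}(YY').$$
So $\operatorname{tr}(YY')=0$ on $\mathcal K$. This form is nondegenerate on the block diagonal matrices, so $\dim\mathcal K\le\frac12\sum_{\mathcal A}d_v^2$. Hence $\sum_{\mathcal A}d_v^2\le2lmk^2$, and Dilworth's theorem finishes the proof. ∎

**Proof of Lemma 2:**

Here "bounded" means bounded in terms of $w,\Lambda,\eta$. The *contribution* of a convex set $Z$ is the part of the transfer matrix due to paths meeting $Z$. It lies in $V(Z)\otimes U(Z)$.

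*Step 1: Lanes for a subspace.* Let $Z\subseteq W$ be convex, and let $K$ be a space of messages on which $U(Z)$ has rank at most $d$. Extend each chain of $Z$ to a path in $Z$. For each sequence $(c_1,\dots,c_j)$ of distinct such paths, put a lane of dimension $d$ on $c_j$. The number of lanes is at most some $B_0=B_0(w)$.

If $j=1$, offer this lane the symbols entering $Z$ at its vertices. Otherwise offer it the symbols of lane $(c_1,\dots,c_{j-1})$ at in-neighbours. It stores an offered symbol in an unused coordinate whenever that symbol is independent, on $K$, of those already stored.

Any path in $Z$ can be rerouted to follow each chosen path at most once. So at each vertex $v$ the lanes determine, on $K$, every symbol that enters $Z$ at $v$ or at an ancestor of $v$. In particular, they can reproduce the contribution of $Z$ on $K$. Taking $K$ to be everything converts $Z$ to a lane code with loads at most $B_0\Lambda$.

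By reversal, if a space $\Phi$ of output functionals has rank at most $d$ on $V(Z)$, then $B_0$ lanes of dimension $d$ reproduce the contribution of $Z$ as seen by $\Phi$.

*Step 2: Converting one block.* Let $Z\cup H\subseteq W$ be convex, with $Z$ earlier than $H$ in time and with loads at most $a$ on $Z$. Suppose $H$ has an initial part $b$, a later vertex $h$ and a still later final part $b'$ such that:

- all of $Z\cup b$ reaches $h$, and $h$ reaches all of $b'$;
- $U(b)$ and $V(b')$ have codimension at most $\sigma n$ in $U(Z\cup H)$ and $V(Z\cup H)$.

Let $E_b$ be the span of the values entering $b$ from outside $Z$. Apply the Cauchy–Binet formula and (K2) to individual coordinates. This gives $\dim U(b)-\dim E_b$ symbols entering $Z$, independent modulo $E_b$, together with paths from them to $b$. At most $an$ of these paths use any vertex of $Z$.

Fix a large integer $D$. On each chain, sort these symbols by their entry vertices and divide them into consecutive groups of $n/D$, discarding the remainder. By flow integrality, we can choose one path to $b$ for each group, starting at an entry vertex of that group, so that each vertex is used at most $\lceil aD\rceil$ times.

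For each group but the last on its chain, make a lane that collects its symbols along the chain and then follows the path of the next group. These lanes have load at most $a+(2w+1)/D$. With $E_b$, they supply $h$ with a subspace of $U(Z\cup H)$ of codimension at most $(\sigma+2w/D)n$. Step 1, applied to the annihilator of this subspace, supplies the rest of $U(Z)$.

Use Step 1 again to reproduce the contribution of $Z$ as seen by the annihilator of $V(b')$. The missing contribution lies in $V(b')\otimes U(Z)$, so $h$ can add it through $b'$. For small $\sigma$ and large $D$, the set $Z$ now has a lane code with boundedly many lanes and loads at most $a+\eta/2$. The only other change is on $H$.

*Step 3: Finding blocks.* Let $\mu$ be a probability distribution on $W$, let $Y\subseteq W$ be convex with $\mu(Y)>0$, and let $L$ be large. Starting from $Y'=Y$, repeat the following.

- If the letters of $Y'$ do not strongly connect its chains, pass to the strong component of greatest weight.
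- Otherwise split $Y'$ into $L$ time intervals, each of weight between $\mu(Y')/(2L)$ and $2\mu(Y')/L$. If one has fewer letters, or has $\dim U+\dim V$ smaller by more than $\sigma n$, pass to it. If none does, stop.

The number of rounds is bounded. So the splitting is always possible unless some vertex has weight at least $\gamma\mu(Y)$, for a suitable constant $\gamma>0$. In that event, declare this vertex to be a lane by itself.

When the procedure stops, every interval has all the letters. Each vertex therefore reaches every vertex that is at least $w$ intervals later. Step 2 applies, with $H$ the last $2w+1$ intervals and $Z$ the others. For any prescribed $\eta'>0$, a large $L$ gives $\mu(H)\le\eta'\mu(Z)$.

In either event we have converted a fixed fraction of the weight of $Y$. The converted set and $H$ belong to an ordered partition of $Y$ into boundedly many convex sets. Start with $Y=W$ and repeat on the untouched parts. After boundedly many rounds, the untouched parts and the sets $H$ have total weight at most $2\eta'$. Call them *bad*, and convert them by Step 1 with loads at most $B_0\Lambda$.

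*Step 4: Averaging.* By the minimax theorem, there is a distribution on these outcomes under which each vertex is bad with probability at most $2\eta'$. On each chain, the bad set is a union of boundedly many intervals. Apply (K3) to their endpoints. This gives a sample of bounded size in which each vertex is bad in at most a $3\eta'$ fraction of the outcomes. The mixture of this sample has loads at most $a+\eta/2+3\eta'B_0\Lambda$. Take $\eta'$ small. ∎

### Observations on limit networks

**Observation 1.** Let $\tau$ be a gap.

(i) If an internal family of nonempty sets has a member in every interval around $\tau$, then each such interval contains a member on the left and a member on the right. Indeed, the member in that interval whose last vertex is earliest must lie on the left, and symmetrically.

(ii) Assign to each gap an interval around it. Then the vertices can be partitioned into finitely many single vertices and intervals, where each interval is around some gap, its *tag*, and lies in the interval assigned to that gap. Indeed, a partition of an initial segment can always be extended by one vertex, and such segments cannot approach a gap without passing it.

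(iii) At least one side of $\tau$ is long. Otherwise countable saturation gives a vertex between the two sides.

(iv) An internal probability distribution gives arbitrarily small weight to small intervals around $\tau$. Otherwise a threshold on its distribution function would define the left side internally.

(v) Let $Q$ be a class at $\tau$. For $t<\tau$, some $h\in Q$ on the left is reached from all of $Q_{I_0}$ up to $t$. Every $h\in Q_{I_0}$ on the left reaches all of $Q_{I_0}$ from some $t'<\tau$ onward. The mirror statements hold on the right. These follow by applying (i) to the letters.

**Observation 2.** The *width* $r$ of a class $Q$ is the largest number such that every $Q_I$ around $\tau$ contains $r$ disjoint paths from the left side to the right side. It may be $\infty$.

If $r$ is finite, shrink $I_0$ so that $Q_{I_0}$ has no $r+1$ such paths. Then no edge of $Q_{I_0}$ crosses $\tau$, since it would be disjoint from $r$ paths in a smaller interval. Fix an interval $I_1$ around $\tau$ such that $r$ disjoint paths of $Q_{I_0}$ go *across* it, from before it to after it. A *minimum separator* is a set of $r$ vertices meeting all paths of $Q_{I_0}$ across $I_1$.

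Every interval $I$ around $\tau$ contains a minimum separator. To see this, take $J\subseteq I\cap I_1$ with $r$ disjoint paths of $Q_I$ across it. Menger's theorem gives $r$ vertices meeting all paths across $J$, and they lie on those $r$ paths.

**Observation 3.** Suppose the right side of $\tau$ is long. Then there is $a_0>\tau$ such that, for every $a\in(\tau,a_0]$ and all $t>\tau$ close enough to $\tau$, the spaces $U(Q_b),V(Q_b),E(b),E^*(b)$ for $b=[t,a]$ are independent of $b$ up to $\approx$. We call these intervals *full*, and denote the four spaces by $U(\tau),V(\tau),E(\tau),E^*(\tau)$.

Indeed, let $u$ be the infimum of $\operatorname{st}(\dim U(Q_I)/n)$ over intervals around $\tau$. Choose $a_0$ in each of a sequence of intervals approaching this infimum. By Observation 1(i), for every $j$ some $[t_j,a]$ with $t_j>\tau$ gives dimension at least $(u-1/j)n$. Choose $t$ below all $t_j$. The other three spaces are treated in the same way.

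For each $\sigma>0$, the spaces of a small enough interval around $\tau$ exceed these four spaces by dimension less than $\sigma n$.

**Lemma 7.** Let a valid code with loads at most $1$ be given, and let $Q$ be a class of width $r$ at a gap $\tau$ with long right side. Let $E$ be a space of functionals of the messages. Put
$$U=U(\tau)+E,\qquad \theta=\operatorname{st}\big((\dim U-\dim E)/n\big),$$
and assume $\theta\le r$. Let $S_0=Q$ if $\theta<r$. If $\theta=r$, let $S_0$ consist of the vertices of $Q$ in no minimum separator.

There is $s>0$ such that, for every $a>\tau$ close enough to $\tau$, there are $t_1<\tau$ and a full interval $b=[t,a]$ with the following property. For every $S\subseteq S_0\cap[t_1,t)$, the code can be changed on the part of $Q_{I_0}$ before $b$ so that:

- (a) the loads are at most $1$, and at most $1-s$ on $S$;
- (b) the transfer matrix changes by an element of $V(\tau)\otimes U$;
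- (c) the new values satisfy $U'(Q_b)+E\approx U$;
- (d) no transfer between sets of edges entering and leaving a convex set disjoint from $S$ loses rank.

*Proof:* Put $j_0=\lfloor\theta\rfloor+1$. Choose a rational $0<s\le1/4$ with $j_0(1-2s)>\theta$, and put $\sigma=s/(4j_0)$. Choose $I$ around $\tau$ as in the last sentence of Observation 3, with $I\subseteq I_1$ if $\theta=r$. Give every edge a large supply of unused symbols.

*Freezing a small part.* Let $K$ be the space of messages annihilated by $U$, and let $\Phi$ be the space of output functionals annihilating $V(\tau)$. At $v\in Q_I$, they induce a space $K_v$ of incoming vectors and a space $\Phi_v$ of functionals on outgoing vectors. Both have dimension at most $\sigma n$. Let
$$\mathcal Y_v=\{Y:\ YK_v=0,\ \Phi_vY=0\}.$$

Take a rank factorization $X_v=AB$. In $\ker(\Phi_vA)$, choose a complement to its intersection with $BK_v$. Then choose a complement to that space which contains $BK_v$. This splits $X_v=X_v^0+Y_v^0$, with ranks adding up, $\operatorname{rank}X_v^0\le2\sigma n$ and $Y_v^0\in\mathcal Y_v$.

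Replacing the $Y_v^0$ by arbitrary $Y_v\in\mathcal Y_v$ preserves every signal produced by $K$. Dually, it preserves every functional induced by $\Phi$. So (b) holds for all such replacements.

*Choosing $t_1$ and $b$.* Let $L_v$ be the span of the values produced by $Y_v^0$ in the original code, and put $L(J)=\sum_{v\in Q_J}L_v$. Choose $I'\subseteq I$ around $\tau$ such that $\dim L(J)\ge\dim L(I')-\sigma n$ for every $J\subseteq I'$ around $\tau$. Let $a\in I'$.

By Observation 1(i) and (v), there are $j_0$ disjoint intervals of $I'$ on the left, called *zones*, of the following form. A zone begins with an interval $J$ satisfying this dimension bound. Next it has a vertex $h$ reached from all of $Q_J$. It ends with an interval all of whose $Q$-vertices are reached from $h$.

- If $\theta<r$, make this last interval contain the starting points of $j_0$ disjoint paths of $Q$ that end between $\tau$ and $a$.
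- If $\theta=r$, make it so long that no edge of $Q_{I_0}$ jumps over it. This is possible because no such edge crosses $\tau$.

Let $t_1<\tau$ follow all the zones. Choose a full $b=[t,a]$ that contains the ends of all these paths in the first case, and that no edge of $Q_{I_0}$ jumps over in the second. Let $W$ be the part of $Q_I$ before $b$.

*A rank formula.* Let $f(y)$ be the maximum of $\dim(U'(Q_b)+E)$ over $Y_v\in\mathcal Y_v$ with $\operatorname{rank}Y_v\le y_v$, for $v\in W$. Let $g(C)$ be this maximum when $Y_v=0$ on $C$ and the other ranks are unrestricted. Then
$$f(y)=\min_{C\subseteq W}\Big(g(C)+\sum_{v\in C}y_v\Big).\tag{1}$$

To prove this, fix all the maps but one. The matrix whose rank is being maximized has the form $A+PYP'$. If its column space does not contain that of $P$, and its row space does not contain that of $P'$, a rank-one change of $Y$ raises its rank by one. Otherwise its rank is already the unrestricted maximum $\beta$. So the maximum under $\operatorname{rank}Y\le y_v$ is $\min(\operatorname{rank}A+y_v,\beta)$.

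Matrices of bounded rank form an irreducible variety. Generic choices of the other maps therefore maximize $\operatorname{rank}A$ and $\beta$ together. Applying this at each vertex in turn gives (1).

*Estimating the terms.* Put $y_v=n-\operatorname{rank}X_v^0$, reduced by $sn$ for $v\in S$. Put $f_0=\dim(U(Q_b)+E)$. We show that every term of (1) is at least $f_0$.

*Case 1: $C\cap S=\emptyset$.* The same term occurs in (1) without the reductions, where the original code is admissible.

*Case 2: $|C|\ge j_0$.* The term is at least $\dim E+j_0(1-s-2\sigma)n\ge f_0$.

*Case 3: $|C|<j_0$ and $C$ meets $S$.* Some zone avoids $C$, and its vertex $h$ has a path to $Q_b$ avoiding $C$. If $\theta<r$, use one of the $j_0$ disjoint paths. If $\theta=r$, then $|C|\le r$ and $C$ is not a minimum separator. So some path across $I_1$ avoids $C$, and this path visits both the last interval of the zone and $b$.

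Let $C_1$ and $C_2$ be the parts of $C$ before and after the zone. Note that $C_2\neq\emptyset$. Use $Y_v=0$ on $C$ and $Y_v^0$ elsewhere. In addition, forward the outputs of the $Y_v^0$ with $v\in Q_J$ through $h$ to $Q_b$, on unused symbols. These maps belong to the spaces $\mathcal Y_v$.

Consider a message annihilated by $U'(Q_b)+E$, by all $L_v$ with $v\in C_1$, and by a complement of $L(J)$ in $L(I')$. Its old and new signals agree up to the end of the zone, so $L(J)$ annihilates it. Hence so does $L(I')$, and the signals agree everywhere. Thus $U(Q_b)+E$ annihilates it. This proves $g(C)\ge f_0-|C_1|n-\sigma n$. The term is therefore at least
$$f_0+(1-s-2\sigma)n-2\sigma|C_1|n-\sigma n\ge f_0.$$

So $f(y)\ge f_0$. Choose the $Y_v$ generically under these rank bounds, which gives (a). The space $U'(Q_b)+E$ has negligible rank on $K$, because those signals are unchanged. With the dimension bound, this gives (c). Finally, taking $Y_v=0$ on $S$ and $Y_v^0$ elsewhere is admissible and preserves the transfers in (d). A generic choice has at least the same ranks. ∎

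**Proof of Lemma 3:**

Let $Q$ be a class of width $r$ at $\tau$. By reversal, assume the right side is long. Take $E=E(\tau)$. If $r$ is finite, the values entering a full interval inside $I$ are spanned by $E(I)$ and the values on an earlier minimum separator near $\tau$. Shrinking $I$ gives $\theta\le r$.

Choose a full interval $b'$ and an earlier vertex $h>\tau$ of $Q$ that reaches all of $Q_{b'}$. Apply Lemma 7 with $a$ so close to $\tau$ that all of $Q_b$ reaches $h$. By (b) and (c), sending the values entering $Q_b$ through $h$ to the edges leaving $Q_{b'}$ restores validity. This adds load at most $\Lambda$, only on the interval from $b$ to $b'$.

There are infinitely many disjoint such intervals with a common $t_1$. This is immediate if the left side is long. Otherwise a countable set is cofinal in the left side, and since the right side is long, one of its members serves as $t_1$ for intervals arbitrarily near $\tau$.

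Let $t'>\tau$ precede a countable sequence of these intervals, and take $S=S_0\cap[t_1,t']$. Mixing $L$ of the codes reduces the excess load to $\Lambda/L$. By saturation it can be made infinitesimal. So some valid code has loads at most $1$, and at most $1-s$ on $S$.

Apply Observation 1(ii), and split each interval into its classes. This gives an ordered partition into finitely many single vertices and sets $Q_J$. Let $S_1$ contain all of $Q_J$ if its width is infinite, and otherwise its vertices in no minimum separator. Mixing the finitely many codes gives (a).

Let $D$ exceed all the finite widths that occur. In a class of width $r$, give capacity $D$ to the vertices in minimum separators and $D-1$ to the others. Every set meeting all paths across $I_1$ has capacity at least $rD$. By (K1), there are $D$ systems of $r$ disjoint paths across $I_1$, and each vertex of capacity $D-1$ is missed by one of them. Restrict these paths to $J$, which we take inside $I_1$. Combine the $i$th systems of all parts, with the single vertices as trivial paths. This gives (c).

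A minimum separator has one vertex on each path of a system. No path avoiding it leads from a vertex before it to a vertex after it. It therefore defines a separation of its part in $\mathscr N/S_1$. Put the earlier parts in $B$ and the later parts in $A$. Single vertices are treated in the same way. This gives (b). ∎

### Observations on tight networks

A *point* is a vertex or a *gap point*. A gap point is a lane together with a gap all of whose surrounding intervals meet that lane. Its *neighbourhoods* are these intersections. The only neighbourhood of a vertex is the vertex itself.

Write $q\to p$ if every neighbourhood of $q$ sends an edge to every neighbourhood of $p$. Write $q\Rightarrow p$ if there is a sequence of such arrows whose interior points are gap points. The classes are the maximal sets of mutually reachable gap points.

**Observation 4.**

(i) Any choice of a neighbourhood for each point has a finite subcover, by Observation 1(ii). In particular, choose a neighbourhood of each point $q$ outside $Q$ with $q\to Q$. For small $I$, finitely many of them contain the tails of all side entries into $Q_I$.

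(ii) A separation puts each gap point in $A$ or in $B$, and no arrow goes from $A$ to $B$. A separation through an intermediate vertex shows that a gap point cannot reach a later gap point of its own lane by $\Rightarrow$. So $\Rightarrow$ orders the classes with finite height.

(iii) Separations are closed under *join* (unite the sets $A$ and intersect the sets $B$) and under the opposite operation, *meet*. Take a vertex just left of $\tau$ on each lane of $Q$, and join separations through these vertices. The class stays in $B$, so this gives a cut near $\tau$. Thus there are cuts arbitrarily near $\tau$ on both sides, and the width of $Q$ is its number of lanes.

(iv) For cuts $C<C'<C''$, we have $T(C,C'')=T(C',C'')\,G\,T(C,C')$ with $G$ unitriangular. So loss is subadditive, and it cannot decrease when the cuts move apart. Losslessness says that the transfer across some $Q_I$ has, up to negligible rank, the largest rank allowed by the width. It does not depend on the choice of lanes.

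(v) If $C<C'$ lie in $I$, the values on $C'$ equal $G\,T(C,C')$ times the values on $C$, modulo $E(I)$. If $J\subseteq I$ is later than $C$, then $U(Q_J)$ lies in the span of $E(I)$ and the values on $C$. Both statements follow by splitting paths at their last vertex in $C$.

**Observation 5.** Let $W$ be convex. Let $C<C'$ come from separations and each have a vertex in $W$ on every lane meeting $W$. The *stretch* $X$ consists of the vertices strictly between them on these lanes. To *clear* it, delete all edges with tail in $C\cup X$ or head in $X\cup C'$.

Let $I$ be the interval spanned by $C\cup C'$. After clearing, let $U_0$ be spanned by the values on $C$ and on the edges entering $W$ in $I$. Let $V_0$ be spanned by the effects of $C'$ and of the edges leaving $W$ from $I$. Then the deleted edges had values in $U_0$ and effects in $V_0$, and the transfer matrix changes by an element of $V_0\otimes U_0$.

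To see this, consider the first deleted edge on a path from a source. Its tail is in $C$, outside $W$, or beyond $C'$ on a lane. In the last case the path entered $W$ beyond $C'$ and then returns to $X\cup C'$, so it entered within $I$. The last deleted edge is treated by reversal.

**Observation 6.** Suppose the lanes of a class have equal dimension and only forward symbols near $\tau$. Then any linear map on their contents can be carried out by finitely many edges on the right of $\tau$, arbitrarily near it.

Indeed, an edge between two lanes performs a block elementary operation. Such edges are available successively nearer to $\tau$, and they strongly connect the lanes. Commutators give all block elementary operations, and lane edges give block diagonal maps. Every invertible matrix is a product of two matrices with block LDU factorizations, and every matrix is equivalent to a diagonal one. So boundedly many operations suffice.

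**Lemma 8.** If $\delta(C,C')=0$ for cuts of a class $Q$, then the code is lossless at every class $Q'$ inside $Q$ whose gap $\tau'$ lies between $C$ and $C'$ in time.

*Proof:* For a cut $D$ of $Q'$, let $\Sigma_D$ be the least separation through it, with first part $A_D$. We claim that, for $D'>\tau'$ close to $\tau'$ and a small interval $I$, no edge enters $Q'_I$ from a vertex of $A_{D'}$ off the lanes of $Q'$.

Suppose not. By compactness, there is a point $q\to Q'$ off these lanes such that every neighbourhood of $q$ meets every $A_{D'}$. If some neighbourhood of $q$ lay in all the $A_{D'}$, then Observation 1(i) would put it in $A_D$ for a cut $D<\tau'$. This contradicts $q\to Q'$.

Therefore, as $D'$ decreases to $\tau'$, the boundary of $A_{D'}$ on the lane of $q$ decreases to the gap point $q$. On every lane this boundary is eventually constant or decreases to a gap point. Call the lane *idle* in the second case if its limit is neither in $Q'$ nor reachable from $Q'$. The lane of $q$ is idle.

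Take $D'$ so near $\tau'$ that the constant boundaries have been reached, and that no edge goes from the remaining range of a non-idle boundary to that of an idle one. Take a nearer cut $D''$ at which the boundary on the lane of $q$ has moved. Using $\Sigma_{D''}$ on the idle lanes and $\Sigma_{D'}$ on the others gives a smaller separation through $D'$. This contradiction proves the claim.

Now take cuts $D<\tau'<D'$ in $I$. By the claim, moving $\Sigma_{D'}$ back to $D$ on the lanes of $Q'$ alone gives a separation. By joins and meets, place both separations between $C$ and $C'$. Their middle parts in $Q$ are then $D\cup Y$ and $D'\cup Y$, for one set $Y$.

Split each path from $C$ to $C'$ at its last vertex in $D\cup Y$, and at its first vertex in $D'\cup Y$ from there on. The transfer factors through $T(D,D')\oplus I_Y$. Hence $\delta(D,D')=0$. ∎

**Proof of Lemma 4:**

Let $x$ be the code of Lemma 3. We first work in the tight network $\mathscr N/S_1$.

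Call a finite union $S$ of sets $Q_J$ *slack* if, for some $s>0$, there is a valid code with loads at most $1$, and at most $1-s$ on $S$, which is lossless at every class outside $S$ at which $x$ is lossless. By mixing, finite unions of slack sets are slack. A class is slack if it lies inside a slack set.

Call a space $E$ *deliverable* to $Q$ if there are a slack set $S$ and finitely many gaps, including $\tau$, with the following property. Whatever intervals are chosen around these gaps, values of $x$ spanning $E$ up to negligible dimension can be forwarded to side entries of $Q$ in the interval around $\tau$, with extra load only on $S$ and in the intervals. By convexity, the vertices used are not descendants of $Q_{I_0}$. The space $E(\tau)$ is trivially deliverable.

**Claim 1.** Suppose the right side of $\tau$ is long, $E$ is deliverable to $Q$, $E(\tau)\lesssim E$, and $\theta<r$ in Lemma 7. Then $Q$ is slack.

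*Proof:* Let $S$ be the slack set used to deliver $E$. An *$\eta$-relay* is a set of vertices within which some $h\in Q$ can do the following:

- receive $E$ through side entries, up to dimension $\eta n$;
- be reached from, and reach, every lane of $Q$;
- reach side exits whose effects span $E^*(\tau)$, up to dimension $\eta n$.

Fix $t<\tau<a$ and $\eta>0$. By Observation 1(iv) and (v), for any internal distribution there is such a relay whose part in $Q_{I_0}$ lies in $[t,a]$ and whose weight outside $S$ is below $\eta$. By the minimax theorem, some distribution on these relays uses each vertex outside $S$ with probability at most $\eta$.

This is an internal statement about $t$, so it also holds for some $t>\tau$. Since the right side is long, one $t$ works for all $\eta$, and hence for an infinitesimal $\eta$. Thus, in an interval on the right arbitrarily near $\tau$, a mixture of relays works with infinitesimal load outside $S$.

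Inside a full interval, choose the following objects successively nearer to $\tau$: a cut $C'$, an interval of relays, the edges of Observation 6, a second interval of relays, the interval $b$ of Lemma 7, a cut $C$, and a vertex $t'>\tau$. Apply Lemma 7 to reduce the load on $Q\cap[t_1,t']$. Then clear the stretch between $C$ and $C'$.

All edges entering or leaving $Q_b$ are deleted. By Lemma 7(b), (c) and Observation 5, the total error lies, up to negligible rank, in
$$\big(\text{effects of }C'+E^*(\tau)\big)\otimes\big(\text{values on }C+E\big).$$
Forward the values on $C$ along the lanes. The earlier relays supply the part of the error with effects in $E^*(\tau)$. Observation 6 supplies the part from $C$ to $C'$. The later relays add the part from $E$ to $C'$. The code is valid again.

Consider a class outside $S$ and $Q\cap[t_1,t']$ at which $x$ is lossless. If it is inside the cleared stretch, its lanes now forward symbols near its gap, so it is lossless. Otherwise it remains lossless by Lemma 7(d). The relays do not affect these transfers, since each of their routes passes through the stretch and has an end outside $Q_{I_0}$.

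Finally, mix this code, with small weight, with the code showing that $S$ is slack. ∎

Call $Q$ *left-lossless* if there is a cut $C<\tau$ such that $x$ has $\delta(C,C')=0$ for all cuts $C<C'<\tau$. Define *right-lossless* by reversal.

**Claim 2.** For every class $Q$:

- (a) $E(I)$ is deliverable to $Q$ for small $I$;
- (b) $Q$ is left-lossless or slack;
- (c) for some $J$ around $\tau$, the space $U(Q_J)$ is deliverable to every other class $Q'$ with $Q\to Q'$.

*Proof:* Use induction along the order in Observation 4(ii). Part (a) follows from Observation 4(i) and part (c) for earlier classes. A vertex $q$ with $q\to Q$ delivers its values directly.

For (b), let $\delta_0$ be the infimum of $\delta(C,C')$ over $C<\tau<C'$.

*Case 1: $\delta_0>0$.* By reversal if necessary, the right side is long. With $E=E(\tau)$, Observation 4(v) gives $\theta\le r-\delta_0$. Apply Claim 1.

*Case 2: $\delta_0=0$ and $Q$ is not left-lossless.* The left side cannot be long. If it were, a cut after a sequence of left cuts approaching the infimum would show that $Q$ is left-lossless. So the right side is long. Take $I$ as in (a), and cuts $C<C'<\tau$ in $I$ with positive loss. With $E=E(I)$, Observation 4(v) gives $\theta<r$. Apply Claim 1.

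For (c), take a cut $C<\tau$ in $I$ that witnesses left-losslessness, or from which $Q$ stays in a slack set up to $\tau$. Take $J\subseteq I$ later than $C$. It suffices to deliver $E(I)$ and the values on $C$.

Given the intervals, choose an edge into $Q'$ whose tail $z\in Q$ lies just right of $\tau$. Deliver $E(I)$ so near $\tau$ that it can be forwarded to $z$. In the slack case, forward the values on $C$ through the slack set. In the left-lossless case, recover them, up to negligible dimension, from $E(I)$ and a cut arbitrarily near $\tau$. ∎

By reversal, every class is also right-lossless or slack. A class that is both left- and right-lossless is lossless. Indeed, by Observation 1(i), the loss from its left witness to cuts just right of $\tau$ is arbitrarily small, and loss is subadditive.

So every class at which $x$ is not lossless is slack. By Lemma 8 and Observation 1(ii), a single slack set $S_2$ contains all these classes. Let $x'$ be the code showing that $S_2$ is slack.

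It remains to control the loads on $S_1$. By Observation 1(ii), finitely many pairs of cuts of zero loss for $x'$ enclose all the classes outside $S_2$. Implement $x'$ in $\mathscr N$. Trim it on $S_1$, treating symbols injected at the first cuts of these pairs as additional messages. The loads on $S_1$ become bounded, and those transfers are preserved. By Lemma 8, the code is still lossless outside $S_2$. Mix it, with small weight, with $x$. ∎

**Proof of Lemma 5:**

We first reduce the network to finitely many vertices by allowing extra edges. We then realize those edges on the lanes.

**Claim 3.** Every point $p$ has a neighbourhood $O_p$ and a finite set $B(p)$ of points, each equal to $p$ or reachable from it, with the following property. For any neighbourhoods of the points of $B(p)$, the effects of their vertices span the effects of the vertices of $O_p$, up to negligible dimension. The same choices work if edges are added whose tails lie in a given finite set.

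*Proof:* For a vertex, take $B(p)=\{p\}$. For a class, use induction in reverse order, with intervals avoiding the given finite set. By losslessness and the reverse of Observation 4(v), the effects near the class are spanned, up to negligible dimension, by $E^*(I)$ and the effects of a cut arbitrarily near its gap. Apply the reverse of Observation 4(i) and the induction hypothesis to $E^*(I)$. ∎

*Step 1: Reduction.* We maintain a finite set of *kept* vertices, an ordered list of untreated convex sets, and finitely many *marked* points. Initially the sources and terminals are kept, and the inner vertices form one untreated set.

Every added edge goes from a kept vertex to a kept vertex or to a small neighbourhood of a marked point. We first make all the combinatorial choices below. Only then do we fix these neighbourhoods, so small that each lies wholly inside or outside each chosen interval and stretch. Claim 3 permits this order of choices.

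A kept vertex $u$ has *access* to a point $p$ if $u\Rightarrow p$. It also has access to $p$ if it lies in the first cut of a cleared stretch whose class contains or reaches $p$. An added edge will always aim at a point to which its tail has access, or at the second cut of a stretch to whose class its tail has access.

Let $W$ be the first untreated set. All edges entering it come from kept vertices. Call a gap *central* if all the lanes of $W$ form one class there, inside $W$.

Apply Observation 1(ii), with intervals so small that they avoid all marks except those at their tags. An interval with a noncentral tag can be assumed to contain no central gap. For an interval $I$ with a central tag and class $Q$, we can also ensure the following.

- Every kept vertex with an original or added edge into $W\cap I$ has access to $Q$.
- The effects of edges leaving $W$ from $I$ are spanned, as in Claim 3, by neighbourhoods of finitely many points outside $W$ that are reachable from $Q$. Mark these points.

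In such an $I$, choose the cut $C$ whose last vertex is earliest and the cut $C'$ whose first vertex is latest. Every central gap in $I$ lies between them in time, by Observation 4(iii). Keep $C\cup C'$, clear the stretch between them, and remove its vertices.

By Observation 5, validity is restored by added edges. Their tails are the vertices of $C$ and the kept vertices feeding $W\cap I$. Their heads are the vertices of $C'$ and the neighbourhoods of the new marks. All these edges go forward and respect access.

Without the added edges, the remaining network is tight, and its code is lossless at every class. The remainder of $W$ falls into ordered convex pieces between the stretches. None of them has a central gap of $W$. By Observation 1(ii), they split into finitely many single vertices, which we keep, and convex sets meeting fewer lanes than $W$. Put these sets in the place of $W$ in the list.

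Since the number of lanes decreases, the process ends. We obtain a valid code on finitely many vertices.

*Step 2: Realization.* Restore the removed stretches, with their lanes forwarding the values on their first cuts. Every gap point now has a neighbourhood on which its lane only forwards.

Suppose $q_0\to q_1\to\dots\to q_j$ are distinct points, with $q_1,\dots,q_{j-1}$ gap points. Let $z$ be a linear function of the content at $q_0$ that fits in every lane. We show how to add $z$ at $q_j$ using finitely many edges. If $q_j$ is a gap point, the addition can be placed on either side of it, arbitrarily near. Each intermediate lane is changed only on short segments on one side of its gap, and is then restored.

For $j=1$, one edge suffices, by Observation 1(i). For $j>1$, consider the edges into the desired location. Their tails approach $q_{j-1}$ from at least one side. On that side choose, successively nearer to the gap and nearer than everything used before:

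1. the tail of one such edge;
2. an operation adding $\pm z$, given by induction;
3. the tail of a second such edge;
4. an operation adding $\mp z$.

Choose the signs so that the two tails carry $c$ and $c+z$, where $c$ is the undisturbed content of the lane. Their difference supplies $z$ at $q_j$, and the lane is restored. A longer vector is sent in finitely many pieces.

Use pairwise disjoint neighbourhoods for the finitely many points involved, including those of the classes of the stretches. Treat the stretches in topological order. In each, first realize the added edges from outside into its second cut, by additions on the right of its gap. Then realize the map from its first cut to its second cut by Observation 6, nearer to the gap. Still nearer to the gap, the lanes carry the values of the first cut, so later operations can read them. Finally realize the remaining added edges.

The kept vertices receive the same values as in Step 1, and only finitely many edges do anything other than forward along a lane. ∎

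**Proof of Lemma 6:**

Take the code of Lemma 4, and put $S=S_1\cup S_2$. Let $D$ be the number of path systems in Lemma 3. Refine the chains so that each lies in $S_1$ or in one lane of the first system, and lies inside or outside $S_2$. Let $w$ be their number.

*One round.* Choose one of the $D$ systems. Take a partition as in Observation 1(ii), and split its intervals into classes. By convexity of the sets forming $S_2$, a part not contained in $S$ is disjoint from $S_2$. In each such part, bypass the vertices of $S_1$.

In each part contained in $S$, apply Lemma 2. After rounding the lane dimensions up to rational multiples of $n$, we can keep the loads there at most $1-s/2$. Treat each of these lanes as a separate path, with only the edges that Definition 3 allows.

The resulting network is tight. For a lane of Lemma 2, a separation through any of its vertices puts earlier lanes and parts in $B$ and later ones in $A$. In the other parts, use the chosen system and restrict the separations of $\mathscr N/S_1$. Each class is a single lane of Lemma 2 or a class of $\mathscr N/S_1$ outside $S_2$, so it is lossless. Apply Lemma 5.

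Implement the lanes in $\mathscr N$ along their given paths. Implement the finitely many exceptional edges through the bypassed vertices, along shortest paths for weights that make shortest paths unique. Any two of these paths share at most one segment, so their union has finitely many branch vertices. Trim the code on this union.

We obtain a valid simple code with the following loads:

- at most $1$ outside $S$;
- at most $1-s/2$ on the parts contained in $S$;
- at most $1$ on bypassed vertices in the chosen system, and $0$ on the other bypassed vertices.

In addition, there is an excess of at most $\Lambda$ on finitely many paths of bypassed vertices, each within one part.

*Avoiding repeated excess.* Let $\pi$ be one of these paths, in a part $Q_I$. Divide $I$ greedily into minimal intervals having all its letters, called *windows*, and a remainder.

The path $\pi$ meets only finitely many windows. Suppose otherwise, and take a chain of $Q$ outside $S_1$. For a suitable vertex $v$ of this chain, there are arbitrarily many disjoint paths from the chain to $\pi$ before $v$, and from $\pi$ to the chain after $v$. One of each kind avoids the middle part of a separation of $\mathscr N/S_1$ through $v$. Together with $\pi\subseteq S_1$, they give a path from $A$ to $B$ avoiding that middle part. This is impossible.

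So $\pi$ is covered by finitely many single vertices and intervals with fewer letters than $I$. Record them, and make the partitions of all later rounds refine them. A single vertex of $S$ is never bypassed. Hence each vertex has excess in at most $w^2$ rounds.

Run $L$ rounds, with $L$ a multiple of $D$, using the systems in rotation. Mix the results equally. By Lemma 3(c), the load on $S$ is at most
$$1-\frac{s}{2D}+\frac{w^2\Lambda}{L},$$
which is at most $1$ for large $L$. ∎

**Proof of Theorem 1:**

There are countably many patterns of linear capacity at least $R$. Enumerate them. It suffices to show that, for some $i$, every network of linear capacity above $R-1/i$ contains one of the first $i$ patterns.

Suppose not, and let $\mathscr N_i$ be a counterexample for each $i$. Their limit network $\mathscr N$ has a valid code with loads at most $1$. By Lemma 1, we may assume that the set $Z_0$ of vertices of load above $1/2$ is covered by finitely many chains.

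We construct codes $y_1,\dots,y_{2\Lambda}$, each supported on finitely many paths. To construct $y_j$, bypass all inner vertices outside $Z_0$ and the supports of the earlier codes. Give $Z_0$ capacity $1$, and give the other remaining inner vertices capacity $1/2$. The given code respects these capacities, and this network is covered by finitely many chains.

Split each vertex of $Z_0$ into two copies and halve $n$. Lemma 6, at rate $2R$, gives a simple code respecting the capacities. Implement it in $\mathscr N$ and trim it on the bypassed vertices. This is $y_j$.

A vertex outside $Z_0$ has load at most $\Lambda$ in the first code that uses it, and at most $1/2$ in all the others. So the equal mixture of the $y_j$ has loads at most $1$. It is supported on finitely many paths. Apply Lemma 6 to the subnetwork on these paths.

We conclude that $\mathscr N$ contains a finite pattern $H$ that has a valid code. Restrict every message to the common kernel of the $lm$ blocks of its error matrix. This removes the error and loses negligible dimension. Hence $\operatorname{cap}(H)\ge R$.

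Containment of $H$ passes from the ultraproduct to infinitely many $\mathscr N_i$. This contradicts their choice once $i$ exceeds the index of $H$. ∎

**Proof of Theorem 2:**

A. If linear capacities increased strictly to a finite limit $R$, they would eventually lie in $(R-\epsilon,R)$. Theorem 1 excludes this.

B. It suffices to test containment of a fixed pattern with $p$ inner vertices. We use the pebbling method of [21]. Try all choices of the ends of the $p$ paths that satisfy condition 1 of Definition 4. Put a pebble at each starting vertex, weighted by its capacity. A move advances, along an edge, a pebble that is earliest in time among those not yet at their ends. Forbid positions in which some vertex holds total weight above $1$.

Under this rule, all pebbles that visit a vertex are on it together at some moment. So the paths exist exactly when the final position is reachable. A network with $N$ vertices has at most $N^p$ positions, and the search takes polynomial time. ∎

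## V. Conclusion

For a fixed finite field and a fixed linear demand, the linear capacities of acyclic unit-capacity networks have a gap below every positive rate. Having linear capacity at least that rate is characterized by finitely many patterns. Thus the capacity gap and the polynomial-time test known for three sources and three terminals persist, for linear capacity, at every fixed size. The same holds for multiple unicast.

Three questions remain. We have excluded bounded increasing sequences of capacities but not decreasing ones, so we have not shown that only finitely many capacities lie below $1$. Our proof gives no estimate of the gap or of the size of the patterns. Finally, it uses linearity throughout, and it does not decide whether the capacity under arbitrary codes has a gap.
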